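# Reward-Free Learning and Transition Transfer in Composite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite MDP has a transition matrix that is low rank plus sparse. Existing guarantees require an incoherent low-rank part, a very small sparse part, and data that already cover every direction. We drop all three conditions and ask how many episodes are needed to learn a tabular composite MDP well enough to plan for every reward. With $q$ states, $p$ state–action pairs, rank $r$ and $s\ge q$ sparse entries, the answer is
$$\frac{p\sqrt q+rp+s}{\varepsilon^2}+\frac{\sqrt{pqs}}{\varepsilon},$$
up to logarithms, powers of the horizon and, in one window of parameters, a factor of at most $\sqrt r$. The rate is attained in polynomial time when the rank is bounded or $s\le p/r$. The upper bound comes from a theorem for arbitrary model classes: at constant accuracy, a class of metric entropy $D$ costs about $\sqrt{pq(p+D)}$ episodes. This is unimprovable for every $q\le D\le pq$. We also determine the cost of transfer from a known source to a target that differs in $e$ entries, for every $e$, and attain it in polynomial time.

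## 1 Introduction

Transfer reinforcement learning (RL) relies on the fact that dynamics outlive tasks. A model of the transitions can be reused when the reward changes and repaired when the environment changes. Its value depends on how cheaply it can be learned and repaired.

Consider a warehouse robot. Much of its motion is explained by a few common factors. Doors, ramps and conveyors add isolated transitions, some with probability close to one. The robot must find these by exploring, and it will later receive jobs that nobody has specified yet.

Chai, Chen and Yang (2025) introduced composite MDPs for such situations. Their transition core is a low-rank matrix plus a sparse matrix, and related tasks differ in a few entries. Their regret analysis assumes incoherence, sparsity $s=O(p/r^3)$, and a lower bound on the smallest eigenvalue of the design matrix. The last condition sets the exploration problem aside. Their estimator also solves a nonconvex program. They close by asking for guarantees under weaker assumptions.

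We determine what composite structure is worth when none of these conditions holds. We use one-hot features and the reward-free criterion, because that is where the structure can help. For one fixed reward, about $p/\varepsilon^2$ episodes suffice without any structure, and a bandit instance needs that many. For all rewards at once, an unstructured MDP needs about $pq/\varepsilon^2$ episodes.

One might expect the parameter count $rp+s$ to replace $pq$. It does not. The learner must find the rows where its model is wrong, and sparse entries too small to locate can conceal those rows. At bounded rank and constant accuracy, $t\ge1$ sparse entries per row cost $p\sqrt{qt}$ episodes. This is the geometric mean of the parameter count $pt$ and the unstructured cost $pq$.

The paper makes four contributions.

- A reward-free bound for *every* class of tabular kernels, depending only on its metric entropy and optimal in the worst case.
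- Upper and lower bounds for composite MDPs, with no incoherence, coverage or simulator, and no upper limit on the sparsity.
- A polynomial-time algorithm. It uses the fact that, outside $2s$ entries, every composite kernel is dominated by $O(r\log q)$ times one distribution.
- Matching bounds for transfer across a sparse difference.

### 1.1 Related Work

**Transfer RL.** Chai, Chen and Yang (2025) obtain a target regret governed by the sparsity of the difference, under their design condition. Jiang (2018) studies simulators that are wrong at a few state–action pairs and shows that this alone does not give guarantees independent of the size of the MDP. We give the reward-free rate for entrywise differences.

**Reward-free RL.** The tabular rate $pq/\varepsilon^2$ is due to Jin et al. (2020). See Ménard et al. (2021) and Ridel and Cohen (2026) for refinements. General model-based bounds multiply an exploration coefficient by the entropy of the class (Chen, Mei and Bai, 2022; Amortila, Foster and Krishnamurthy, 2024). When $s\ge q$, the coefficient can be of order $p$ and the entropy is at least of order $p$, so these bounds do not improve on $pq$. Results for low-rank MDPs (Agarwal et al., 2020) do not help either, since a composite kernel can have full rank.

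**Estimating and testing distributions.** Jain and Orlitsky (2020) learn low-rank distributions efficiently after normalizing by the marginals. Chai and Fan (2024) estimate low-rank plus sparse Markov kernels under incoherence, by a nonconvex program. Both control an error summed over rows. Our row test is a form of the chi-square test of Acharya, Daskalakis and Kamath (2015). Our lower bounds use the perturbations of Paninski (2008) and Poisson moment matching (Wu and Yang, 2016). The concealment effect is related to the cost of tolerant testing (Canonne et al., 2022).

## 2 Problem Formulation

**Episodic MDPs.** There are $q$ states, at least two actions, and $p$ state–action pairs. The horizon is $H$. The kernel $P\in[0,1]^{p\times q}$ is the same at every step, and its row $P_i$ is the next-state law of pair $i$. Episodes start from a fixed, unknown distribution. Let $d^\pi(i)$ be the expected number of visits to $i$ in one episode of policy $\pi$.

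**Reward-free learning.** The learner explores without rewards. It then returns a policy $\pi_R$ for each reward function $R:[p]\to[0,1]$. It is *$(\varepsilon,\delta)$-correct* if, with probability at least $1-\delta$, the policy $\pi_R$ is $\varepsilon$-optimal for all $R$ simultaneously. Throughout, $\varepsilon,\delta\le1/2$.

**Composite MDPs.**

**Definition 1.** A kernel is *$(r,s)$-composite* if $P=L+S$ for real matrices with $\operatorname{rank}L\le r$ and $\|S\|_0\le s$.

**Remark 1.** The two parts may have entries of any sign and size, and they need not be identifiable. We take $2\le r\le q$ and $q\le s\le pq$, both known. For smaller $s$, the upper bounds apply with $s$ replaced by $q$.

Put $\ell=C_0\log(2pH/(\varepsilon\delta))$ for a large absolute constant $C_0$. The notation $\tilde O,\tilde\Omega$ hides powers of $\ell$. The *entropy* of a class of kernels is the logarithm of its covering number in the entrywise maximum norm at scale $\exp(-\ell)$. All our rates have the form
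$$\mathsf N(k,D_1,D_2)=\frac{p\sqrt k+D_1}{\varepsilon^2}+\frac{\sqrt{pkD_2}}{\varepsilon}.$$

## 3 Single-Task Reward-Free Learning under Composite MDPs

For a set $G$ of rows and a number $m\ge\ell$, let $M=mP_G$. A *count matrix* has independent entries $X_{ij}\sim\mathrm{Poi}(M_{ij})$. It is obtained by drawing $\mathrm{Poi}(m)$ next states from each row.

**Definition 2.** A *$(k,D_1,D_2)$-estimator* receives $G$, $m$ and two independent count matrices. It returns $\hat M\ge0$ and numbers $v_j\ge m/k$ such that, with high probability,
$$\sum_{j:\hat M_{ij}\ne M_{ij}}v_j\le 9m\quad(i\in G),\qquad \sum_{i\in G}\chi_i\le D_1+\frac{D_2k}{m},\tag{1}$$
where
$$\chi_i=\sum_j\frac{(\hat M_{ij}-M_{ij})^2}{\hat M_{ij}+v_j}.$$

In this section $k=q$. Smaller values of $k$ arise in transfer.

### 3.1 Explore, Fit and Certify

The algorithm maintains a set $\mathcal G$ of rows that are not yet certified.

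**Algorithm 1.** *Input:* an estimator and a phase length $N$. Start with $\mathcal G=[p]$. Run the following for at most $\lfloor\log_2p\rfloor+1$ phases, stopping if $\mathcal G$ is empty.

1. Put $g=|\mathcal G|$, $n_0=CH\ell$, and
$$a=\frac{\ell D_1}{g}+\sqrt k,\qquad b=\sqrt{k\Big(1+\frac{\ell D_2}{g}\Big)}+n_0,\qquad f(n)=\min\Big\{1,\sqrt{\frac an}+\frac bn\Big\},$$
with $f(0)=1$.
2. **Explore.** Run the $Q$-learning routine of Appendix A.1 for $N$ episodes. A row of $\mathcal G$ visited $n$ times so far in this phase has reward $f(n)$. Let $n_i$ be the final visit counts. Remove from $\mathcal G$ the rows with $n_i<n_0$, giving them arbitrary estimates $\hat P_i$.
3. **Replay.** Group the other rows by the power of two $m$ with $m\le n_i<2m$. Rerun the $N$ policies of Step 2 a further $O(\ell)$ times. Use these data to form $O(\ell)$ independent count matrices for each group.
4. **Fit.** Apply the estimator to each group.
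5. **Certify.** For each row, let $Z_i$ be the median, over $C\ell$ unused pairs $(X,X')$, of
$$\sum_j\frac{(X_{ij}-\hat M_{ij})(X'_{ij}-\hat M_{ij})}{\hat M_{ij}+v_j}.$$
With $C_1$ the constant of Lemma 4, test whether
$$Z_i\le\frac{6\ell}{g}\Big(D_1+\frac{D_2k}m\Big)+C_1\Big(\sqrt k+\frac km\Big).$$
If so, set $\hat P_i=\hat M_i/\|\hat M_i\|_1$ (arbitrary if $\hat M_i=0$) and remove $i$ from $\mathcal G$.

*Output:* for each reward, a policy that is optimal in $\hat P$ from every state.

### 3.2 Sample Complexity Analysis

**Lemma 1 (Transition estimation error).**

(i) Every class of entropy $D\ge1$ has a $(q,\tilde O(D),\tilde O(D))$-estimator.

(ii) The $(r,s)$-composite kernels have entropy $\tilde O(rp+s)$.

(iii) They also have a polynomial-time $(q,\tilde O(rp+r^2s),\tilde O(rs))$-estimator.

**Lemma 2 (From estimation to exploration).** Given a $(k,D_1,D_2)$-estimator, Algorithm 1 with a suitable $N$ is $(\varepsilon,\delta)$-correct and uses
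$$\tilde O\big(H^3\,\mathsf N(k,D_1,D_2)+H^5p/\varepsilon\big)\tag{2}$$
episodes. Apart from the estimator, it runs in polynomial time.

We say that a learner satisfying (2) *attains* $\mathsf N(k,D_1,D_2)$. The two lemmas give our first theorem.

**Theorem 1 (Single-task upper bounds).**

(i) For any known class of kernels of entropy $D\ge1$, Algorithm 1 attains $\mathsf N(q,D,D)$.

(ii) For $(r,s)$-composite MDPs, it attains $\mathsf N(q,rp+s,rp+s)$.

(iii) For the same MDPs, it attains $\mathsf N(q,rp+r^2s,rs)$ in polynomial time.

**Theorem 2 (Single-task lower bound).** There are absolute constants $q_0,\varepsilon_0>0$ such that the following holds for $q\ge q_0$, $\varepsilon\le\varepsilon_0$ and $H\ge\log_2q$. Every learner that is $(\varepsilon,1/2)$-correct on all $(r,s)$-composite MDPs needs
$$\tilde\Omega\big(\mathsf N(q,rp+s,s)\big)=\tilde\Omega\Big(\frac{p\sqrt q+rp+s}{\varepsilon^2}+\frac{\sqrt{pqs}}{\varepsilon}\Big)$$
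episodes in the worst case.

**Remark 2.** Ignore logarithms and powers of $H$. Theorem 1(ii) exceeds the lower bound only by the term $p\sqrt{qr}/\varepsilon$. It is therefore optimal if $s\ge rp$ or $\varepsilon\le r^{-1/2}$, and it is always within a factor $\sqrt r$.

The polynomial-time bound is optimal for all $s$ and $\varepsilon$ when $r$ is polylogarithmic. It is also optimal at every rank when $s=O(p/r)$, a range that contains the sparsity limit of Chai, Chen and Yang.

### 3.3 Challenges and Proof Sketch

The first difficulty is that estimation controls a sum over rows, while a policy can seek out the worst row. Bounding the worst row by the sum loses a factor $p$. We instead use the fact that half of the active rows have at most about the average error. Testing a row costs $\sqrt q/\varepsilon^2$ samples, much less than learning it. As the active set shrinks, the estimation budget is concentrated on the remaining rows.

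The second difficulty is that a small likelihood error does not let a row pass the test. If $m<q$, an error of one count is nearly invisible to the likelihood, yet it adds $q/m$ to $\chi_i$. This produces the term $\sqrt{pqD}/\varepsilon$.

Theorem 2 shows that this loss is real. A row with $t$ small spikes can match the low moments of a row that is perturbed everywhere. Distinguishing the two then takes about $\sqrt{qt}/\varepsilon$ samples.

The third difficulty is computational. The noise variances are very unequal, and $L$ cannot be separated from $S$. Lemma 5 shows that rescaling the columns bounds nearly all the variances. We then regress columns on a few random columns and clip the residuals. The result is close to low rank, so one singular value decomposition finishes the estimate.

## 4 Transition Transfer across a Sparse Difference

**Assumption 1 (Sparse difference).** The learner knows a source kernel $P^{(0)}$ and an integer $2\le e\le pq$ such that the target satisfies $\|P-P^{(0)}\|_0\le e$.

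The source may be any kernel. Remark 4 treats a source that must itself be learned.

### 4.1 Repairing the Source Model

Given a count matrix $X$, to *clip* a matrix is to project each of its entries onto the interval
$$\{y\ge0:\ |\sqrt y-\sqrt{X_{ij}}|\le\sqrt\ell\}.$$
Put $k=\min\{e,q\}$. The transfer estimator clips $mP^{(0)}_G$ and returns $v_j=m/k$. We use it in Algorithm 1.

### 4.2 Sample Complexity Analysis

**Theorem 3 (Optimal transfer).** Under Assumption 1, Algorithm 1 attains
$$\mathsf N(k,e,e)=\frac{p\sqrt k+e}{\varepsilon^2}+\frac{\sqrt{pke}}{\varepsilon},\qquad k=\min\{e,q\},$$
in polynomial time. Conversely, for $q,\varepsilon,H$ as in Theorem 2 and every $e$, there is a source for which every $(\varepsilon,1/2)$-correct learner needs $\tilde\Omega(\mathsf N(k,e,e))$ episodes.

**Remark 3.** At constant accuracy there are three regimes.

| Changed entries | Target episodes |
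|---|---|
| $e\le q$ | $p\sqrt e$ |
| $q\le e\le p$ | $p\sqrt q$ |
| $p\le e\le pq$ | $\sqrt{pqe}$ |

Transfer can thus save a factor as large as $q$. Without a coverage assumption, it cannot remove the dependence on $p$. The class in Assumption 1 has entropy $\tilde O(e)$, so Theorem 1(i) cannot be improved for any $q\le D\le pq$.

**Remark 4 (Unknown source).** Suppose the source belongs to a known class of entropy $D_0$ and can be sampled at any state–action pair. For $e\ge q$, the rate of Theorem 3 is still attained, though not necessarily in polynomial time. It suffices to draw $\tilde O(1+D_0/(p+e))$ source transitions per target transition. For a composite source with $s\le rp$, this ratio is $\tilde O(r)$.

### 4.3 Challenges and Proof Sketch

Clipping leaves every correct source entry unchanged. Each row therefore has at most $k$ errors. This permits the larger floor $v_j=m/k$, which reduces the fluctuation of the test from $\sqrt q$ to $\sqrt k$.

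For the lower bounds, we hide one perturbed row and reward the states that it favors. The obstacle is that the planner sees this reward and could correlate it with its samples. We alter a small fraction of the reward so that it becomes independent of those samples. The hidden row remains optimal, but the reward no longer reveals it.

## 5 Discussion

The cost of learning a reusable transition model includes the cost of finding where it is wrong. For composite MDPs, this second cost often exceeds the number of parameters.

Several questions remain open. The single-task bounds can differ by up to $\sqrt r$ when $p/r<s<rp$ and $\varepsilon>r^{-1/2}$. The polynomial-time bound loses powers of $r$ at large sparsity, and we have not optimized the dependence on $H$. Our results concern one-hot features. Correlated features would add a sparse regression problem that we do not address.

## References

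- Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *NeurIPS*.
- Agarwal, A., Kakade, S., Krishnamurthy, A. and Sun, W. (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Amortila, P., Foster, D. and Krishnamurthy, A. (2024). Scalable online exploration via coverability. *ICML*.
- Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.
- Chai, J., Chen, E. and Yang, L. (2025). Transition transfer $Q$-learning for composite Markov decision processes. arXiv preprint.
- Chai, J. and Fan, J. (2024). Structured matrix learning under arbitrary entrywise dependence and estimation of Markov transition kernel. arXiv:2401.02520.
- Chen, F., Mei, S. and Bai, Y. (2022). Unified algorithms for RL with decision-estimation coefficients. arXiv preprint.
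- Chierichetti, F., Gollapudi, S., Kumar, R., Lattanzi, S., Panigrahy, R. and Woodruff, D. (2017). Algorithms for $\ell_p$ low-rank approximation. *ICML*.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Jain, A. and Orlitsky, A. (2020). Linear-sample learning of low-rank distributions. *NeurIPS*.
- Jiang, N. (2018). PAC reinforcement learning with an imperfect model. *AAAI*.
- Jin, C., Krishnamurthy, A., Simchowitz, M. and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. *NeurIPS*.
- Ménard, P., Domingues, O., Jonsson, A., Kaufmann, E., Leurent, E. and Valko, M. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
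- Ridel, O. and Cohen, A. (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *JMLR*.
- Zhang, Z., Zhou, Y. and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

---

# Supplementary Material

**Notation.** The letter $C$ denotes absolute constants that may change from line to line. "With high probability" means that the failure probability is at most $\exp(-\ell)$ times a fixed polynomial in $p,H,1/\varepsilon,\ell$. We use polynomially many such events, so a large $C_0$ makes the total failure probability at most $\delta$. All sample sizes are also polynomially bounded, so we may assume $pqm\le\exp(\ell)$ and $NH\le\exp(\ell)$.

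We use three standard facts.

**(F1)** If $X\sim\mathrm{Poi}(M)$, then $\Pr(|\sqrt X-\sqrt M|>\sqrt\ell)\le2\exp(-\ell)$. Outside this event, $X\le2M+2\ell$ and $M\le2X+2\ell$.

**(F2)** Let $\xi_1,\dots,\xi_N\in[0,H]$ be adapted, and fix $\eta\in(0,1]$. With high probability, each of $\sum_t\xi_t$ and $\sum_t\mathbb E_{t-1}\xi_t$ is at most $1+\eta$ times the other, plus $CH\ell/\eta$. This is a form of Freedman's inequality.

**(F3)** The Hellinger affinity of $\mathrm{Poi}(x)$ and $\mathrm{Poi}(y)$ is $\exp(-(\sqrt x-\sqrt y)^2/2)$. Hence their total variation distance is at most $|\sqrt x-\sqrt y|$.

## A Analysis of Algorithm 1

### A.1 Exploration

The routine combines the staged updates of Zhang, Zhou and Ji (2020) with the $1/n$ bonuses of Ménard et al. (2021).

In episode $t$, put $R^t(i)=f(n_i^t)\mathbf 1\{i\in\mathcal G\}$, where $n_i^t$ counts visits in earlier episodes. Act greedily with respect to
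$$Q_h^t(i)=\min\{H,R^t(i)+U_h(i)\},\qquad V_h^t(x)=\max_{\text{actions }u}Q_h^t(x,u),\qquad V^t_{H+1}=0.$$
Initially $U_h(i)=H$. Divide the visits to $i$ at step $h$ into stages of lengths $b_1=H$ and $b_{j+1}=\lfloor(1+1/H)b_j\rfloor$. After the episode that completes stage $j$, set
$$U_h(i)=\frac{1+1/H}{b_j}\sum_{t\in\text{stage }j}V_{h+1}^t(x_{h+1}^t)+\frac{CH^2\ell}{b_j}.$$

**Lemma 3.** With high probability,
$$\sup_\pi\sum_{i\in\mathcal G}d^\pi(i)f(n_i)\le\frac CN\Big(\sum_{i\in\mathcal G}\sum_{n<n_i}f(n)+pH^4\ell^2\Big).$$

*Proof.* Let $V^{*,t}$ be the optimal value function for $R^t$. It is nonincreasing in $t$, because $f$ is nonincreasing.

Apply (F2) with $\eta=1/H$ to each stage. It shows that every updated $U_h(i)$ is at least the stage average of $P_iV^{t'}_{h+1}$. Since these episodes $t'$ precede $t$, induction on $t$ gives $V_h^t\ge V_h^{*,t}$.

Let $\Sigma_h=\sum_tV_h^t(x_h^t)$. Each pair $(h,i)$ has at most $CH\ell$ stages, and each stage is at most $1+1/H$ times as long as the previous one. Therefore
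$$\Sigma_h\le\sum_tR^t(i_h^t)+(1+1/H)^2\Sigma_{h+1}+CpH^3\ell^2.$$
At the $n$th visit to $i$ we have $n_i^t\ge n-H$. So row $i$ contributes at most $H+\sum_{n<n_i}f(n)$ to the total reward. Unrolling the recursion bounds $\Sigma_1$ by $C$ times the bracket in the lemma.

Finally, optimism and (F2) give $N\,\mathbb E_{x_1}V_1^{*,N+1}(x_1)\le2\Sigma_1+CH\ell$. The left side is $N$ times the supremum in the lemma. ∎

### A.2 The row test

**Lemma 4.** Conditionally on $\hat M$ and $v$, with high probability,
$$|Z_i-\chi_i|\le\chi_i/2+C_1(\sqrt k+k/m).$$

*Proof.* Drop the index $i$. Put $w_j=\hat M_j+v_j$, $\Delta=\hat M-M$ and $B=\sum_jM_j^2/w_j^2$. One copy of the statistic has mean $\chi$ and variance
$$\sum_j\frac{M_j^2+2M_j\Delta_j^2}{w_j^2}\le B+2\chi\sqrt B.$$
We have $M_j\le\min\{M_j,w_j\}+|\Delta_j|$ and $w_j\ge m/k$. Hence
$$B\le2\sum_j\frac{M_j}{w_j}+2\sum_j\frac{\Delta_j^2}{w_j^2}\le2k+\frac{2\chi k}m.$$
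By the arithmetic–geometric mean inequality, twice the standard deviation is at most $\chi/2+C_1(\sqrt k+k/m)$. Chebyshev's inequality gives the claim with probability $3/4$ for one copy. Taking the median amplifies this probability. ∎

### A.3 Proof of Lemma 2

**The count matrices.** Fix a phase and condition on Step 2, which determines the groups. Realize the replay transitions by an independent infinite list of draws from each row. Define the count matrices from successive segments of these lists, of independent $\mathrm{Poi}(m)$ lengths. They have exactly the required law.

It remains to check that these segments are observed. By two applications of (F2), each replay visits every row with $n_i\ge n_0$ at least $n_i/8$ times. By (F1), each segment has length at most $4m\le4n_i$. Thus $O(\ell)$ replays suffice.

**Progress.** By (1), each group has at most $g/(4\ell)$ rows with
$$\chi_i>\frac{4\ell}{g}\Big(D_1+\frac{D_2k}m\Big).$$
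All other rows pass the test, by Lemma 4. There are at most $2\ell$ groups, so the active set at least halves. It is empty at the end of the algorithm.

**Accuracy.** By Lemma 4, a row that passes has $\chi_i\le C(a+b^2/m)$. Cauchy–Schwarz and the first part of (1) give
$$\|\Delta_i\|_1^2\le\chi_i(10m+\|\Delta_i\|_1).$$
Also $\|\hat P_i-P_i\|_1\le\min\{2,2\|\Delta_i\|_1/m\}$. It follows that
$$\|\hat P_i-P_i\|_1\le C\min\{1,\sqrt{\chi_i/m}\}\le Cf(n_i).$$
Rows removed in Step 2 satisfy the same bound, since $f(n_i)=1$ for them.

Because $\sum_in_i\le NH$,
$$\sum_{i\in\mathcal G}\sum_{n<n_i}f(n)\le2\sqrt{agNH}+Cgb\ell.$$
Apply Lemma 3, use $g\le p$, and sum over phases. We obtain
$$\sup_\pi\sum_id^\pi(i)\|\hat P_i-P_i\|_1\le\tilde O\bigg(\sqrt{\frac{H(p\sqrt k+D_1)}N}+\frac{\sqrt{pkD_2}+p\sqrt k+pH^4}N\bigg).$$

For any reward and policy, telescoping the Bellman equations bounds the difference between the values in $P$ and $\hat P$ by $H$ times the left side. A choice of $N$ of order (2) makes this difference at most $\varepsilon/2$. Planning in $\hat P$ is then $\varepsilon$-optimal. The algorithm uses $O(N\ell^2)$ episodes. ∎

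## B Analysis of the Estimators

### B.1 Clipping, likelihood and transfer

By (F1), each clipping interval contains $M_{ij}$ with high probability. Clipping therefore moves every entry toward $M_{ij}$, and it leaves $|\sqrt{\hat M_{ij}}-\sqrt{M_{ij}}|\le2\sqrt\ell$. Consequently, for any clipped matrix,
$$\frac{(\hat M_{ij}-M_{ij})^2}{\hat M_{ij}+m/k}\le8\Big(1+\frac{\ell k}m\Big)\Big(\sqrt{\hat M_{ij}}-\sqrt{M_{ij}}\Big)^2\le32\ell\Big(1+\frac{\ell k}m\Big).\tag{3}$$

*Proof of Lemma 1(i).* Let $\eta=\exp(-\ell)$. For each $P'$ in an $\eta$-cover of the class, form the candidate $M'=m(P'_G+\eta)$. Let $\tilde M$ maximize the Poisson likelihood $\mathcal L$ among the candidates.

By (F3), Markov's inequality applied to $\sqrt{\mathcal L(M')/\mathcal L(M)}$, and a union bound, all candidates satisfy
$$\sum_{ij}\Big(\sqrt{M'_{ij}}-\sqrt{M_{ij}}\Big)^2\le\log\frac{\mathcal L(M)}{\mathcal L(M')}+2D+2\ell\tag{4}$$
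with high probability. Some candidate lies entrywise between $M$ and $M+2m\eta$. For that candidate, the log-likelihood ratio in (4) is at most $2pqm\eta\le2$. The same bound therefore holds for $\tilde M$.

Clip $\tilde M$, take $v_j=m/q$, and apply the first inequality in (3). ∎

*Proof of Lemma 1(ii).* Fix the support of $S$. The entries of $P$ are then polynomials of degree at most two in $n=r(p+q)+s$ real variables.

We use Warren's theorem in the form given by Goldberg and Jerrum (1995): $J\ge n$ such polynomials take at most $(CJ/n)^n$ sign patterns in $\{-,0,+\}^J$. Apply it to the polynomials $P_{ij}-u\eta$, for integers $0\le u\le\lceil1/\eta\rceil$. Kernels with the same pattern are within $\eta$ entrywise. There are at most $(pq)^s$ supports, so the entropy is $O(n\ell)$. ∎

*Proof of the upper bound in Theorem 3.* Clipping $mP^{(0)}_G$ leaves its correct entries unchanged. At most $e$ entries are wrong, and at most $k$ of them lie in any one row. By (3), this is a $(k,\tilde O(e),\tilde O(e))$-estimator. Apply Lemma 2. ∎

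*Proof of Remark 4.* Put $\lambda=1+D_0/(p+e)$. For each group, draw source counts with mean $\lambda mP_G^{(0)}$. Compute the likelihood estimate above and divide it by $\lambda$.

By (4), the squared square-root error of this estimate, summed over unchanged entries, is $\tilde O(p+e)$. Clip it with the target counts and take $v_j=m/q$. By (3), this gives a $(q,\tilde O(p+e),\tilde O(p+e))$-estimator. Finally, $\mathsf N(q,p+e,p+e)\le C\,\mathsf N(q,e,e)$. ∎

### B.2 Composite kernels are almost dominated

The proof of the next lemma adapts the untouched-minor argument from the theory of matrix rigidity.

**Lemma 5.** For every $(r,s)$-composite kernel there is $w\in\mathbb R_+^q$ with $\sum_jw_j\le8r(1+\log q)$ such that $P_{ij}\le w_j$ outside a set of at most $2s$ entries.

*Proof.* Let $t_i$ be the number of nonzero entries in row $i$ of $S$. Call $(i,j)$ *exceptional* if $S_{ij}\ne0$ or $t_iP_{ij}\ge1$. Row $i$ has at most $2t_i$ exceptional entries. Let $w_j$ be the largest nonexceptional entry of column $j$, or zero if there is none.

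Fix $\theta\in(0,1]$ and let $J=\{j:w_j\ge\theta\}$. For $j\in J$, choose a row $i(j)$ that attains $w_j$. Then $t_{i(j)}<1/\theta$. For $j'\ne j$, define
$$c_{jj'}=P_{i(j),j'}/\theta+\mathbf 1\{S_{i(j),j'}\ne0\}.$$
These numbers satisfy $\sum_{j'}c_{jj'}\le2/\theta$.

Sample each element of $J$ independently with probability $\theta/4$. Keep a sampled $j$ if the sum of $c_{jj'}$ over the other sampled $j'$ is less than one. By Markov's inequality, the expected number kept is at least $\theta|J|/8$.

On the kept indices, the matrix $(P_{i(j),j'})$ is strictly diagonally dominant and avoids the support of $S$. It is thus a nonsingular submatrix of $L$, so at most $r$ indices are kept. Hence $|J|\le8r/\theta$. The $n$th largest $w_j$ is therefore at most $8r/n$, and we sum over $n$. ∎

### B.3 Estimating the sum without separating it

**Lemma 6.** Let $Y=L+S+W$ have at most $p$ rows and $q\le s$ columns, with $\operatorname{rank}L\le r$ and $\|S\|_0\le s$. Suppose every submatrix of $W$ with at most $r$ rows and $r$ columns has operator norm at most $\sigma\sqrt r$. Given $Y,r,s,\sigma$, a randomized polynomial-time procedure returns $\hat Y$ such that, with high probability,
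$$\|\hat Y-L-S\|_F^2\le\tilde O\big(r\|W\|_{\rm op}^2+rs\sigma^2\big).$$

The procedure uses the column-halving scheme of Chierichetti et al. (2017). Its analysis removes influential coordinates in layers, an idea also used by Kelner et al. (2023). We first record two tools.

**Spanners** (see Bhaskara, Mahabadi and Vakilian, 2023). *Any finite family of vectors $y_i$ in dimension $n$ has a subfamily $Q$ of size at most $2n$ that expresses every member with coefficients of Euclidean norm at most one.*

To prove this, assume there are more than $2n$ vectors and work in their span. Choose $Q$ of size $2n$ to maximize the determinant of $\Sigma=\sum_{l\in Q}y_ly_l^\top$. For $i\notin Q$, maximality implies that $i$ has the smallest leverage score $\tau$ in $Q\cup\{i\}$. The scores sum to at most $n$, so $\tau<1/2$. The least squared coefficient norm is $y_i^\top\Sigma^{-1}y_i=\tau/(1-\tau)<1$.

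**Sampling.** *Let $I$ contain each row independently with probability $\rho$, and let $\mathcal F$ be a fixed family of sets of rows. With high probability,*
$$\rho|B|\le2|B\cap I|+2\log|\mathcal F|+2\ell\qquad\text{for all }B\in\mathcal F.\tag{5}$$
This follows from $\mathbb E\exp(-|B\cap I|)\le\exp(-\rho|B|/2)$ and a union bound.

*Proof of Lemma 6.* Scale so that $\sigma=1$. In this proof, a single subscript on a matrix denotes columns. Let $\|x\|_{(r)}$ be the Euclidean norm of the $r$ entries of $x$ that are largest in magnitude. Let $T_j$ be the support of $S_j$.

**Procedure.** Initially all columns are unfinished. Run $C\ell$ rounds. In a round with $a\ge1$ unfinished columns:

1. Choose a uniformly random set $J$ of $\min\{a,8r\}$ unfinished columns.
2. Independently sample two row sets $I_1,I_2$ at rate $\rho=a/(8s)$. Put $I=I_1\cup I_2$.
3. For each unfinished $j$, seek $b$ with $\|Y_{Ij}-Y_{IJ}b\|_{(r)}\le3\sqrt r$. This is a convex program. If it succeeds, finish $j$ and let $\Xi_j$ be $Y_j-Y_Jb$ with entries truncated to $[-25,25]$.

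Let $\hat\Gamma$ be a best approximation to $\Xi$ of rank $r'=Cr\ell^2$. Return $\hat Y=Y-\Xi+\hat\Gamma$.

**Step 1: all columns finish.** The columns in $J$ finish immediately. Take $j$ uniformly among the other unfinished columns. Call a column *clean* if $S$ vanishes on it in the rows $I$. The probability that $j$ is not clean is at most $2\rho s/a=1/4$.

Given $I$ and the set $J\cup\{j\}$, choose a spanner $Q$ of the clean columns of $L$ in this set. By symmetry, $\Pr(j\in Q)\le2r/(8r+1)<1/4$.

If $j$ is clean and outside $Q$, then $L_j=L_Qb$ with $\|b\|_2\le1$. The residual on $I$ is $W_{Ij}-W_{IQ}b$. It involves at most $3r$ columns of $W$, so its $\|\cdot\|_{(r)}$ norm is at most $\sqrt{6r}<3\sqrt r$. This slack also allows approximate convex optimization.

Thus the expected number of unfinished columns halves in every round.

**Step 2: a small set of bad rows.** Fix a round and condition on the past and on $J$. The columns of $L$ and $Y_J$ span a space $\mathcal V$ of dimension at most $9r$. Let $y_i$ be the rows of a basis matrix for $\mathcal V$. If $j$ finishes in this round, then $u=L_j-Y_Jb$ lies in $\mathcal V$ and satisfies
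$$Y_j-Y_Jb=u+S_j+W_j,\qquad\|u_{I\setminus T_j}\|_{(r)}\le4\sqrt r.\tag{6}$$

Let $Q_1$ be a spanner of the vectors $y_i$ with $i\in I_1$. Let $Q_2$ be a spanner of those with $i\in I_1\setminus Q_1$, and continue in this way. Each $Q_l$ has size at most $18r$.

Let $B_n$ consist of all rows $i$ for which at least one of $Q_1,\dots,Q_n$ fails to express $y_i$ with coefficient norm at most one. Then $B_n\cap I_1\subseteq Q_1\cup\dots\cup Q_n$. There are at most $(p+1)^{18rn}$ possibilities for $B_n$. By (5), $|B_n|\le Crn\ell/\rho$ for all $n\le2p$.

Let $n_j$ be the least power of two exceeding $|T_j\cap I_1|$, and put $B=B_{n_j}$. A Chernoff bound gives $n_j\le C(\rho|T_j|+\ell)$. Hence
$$|B|\le Cr\ell\,(|T_j|+\ell/\rho).\tag{7}$$

One of the disjoint sets $Q_1,\dots,Q_{n_j}$ avoids $T_j$. Call the first such set $Q$. By (6), $\|u_Q\|_2\le17\sqrt r$. For $i\notin B$ we can write
$$u_i=\langle c_i,u_Q\rangle,\qquad\|c_i\|_2\le1,\tag{8}$$
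where the vectors $c_i$ do not depend on $I_2$. In particular, $|u_i|\le17\sqrt r$ outside $B$.

**Step 3: large residuals have little energy.** We use a perceptron covering argument, as in Zhang (2002). Condition on $I_1$ and fix a power of two $h\in[8,17\sqrt r]$.

Start from $\vartheta=0$. Whenever $|\langle c_i,u_Q-\vartheta\rangle|>h$ for some $i\notin B$, add $\pm hc_i$ to $\vartheta$, with the sign of that inner product. Each step decreases $\|u_Q-\vartheta\|_2^2$ by at least $h^2$. The final $\vartheta$ therefore lies in a fixed set of size at most $(2p+1)^{289r/h^2}$.

Consider the set
$$\{i\notin B\cup T_j:\ |\langle c_i,\vartheta\rangle|>2h\}.$$
It contains every $i\notin B\cup T_j$ with $|u_i|>3h$. All its members have $|u_i|>h$, so by (6) it meets $I_2$ in at most $16r/h^2$ points. By (5), its size is at most $Cr\ell/(h^2\rho)$. Summing over $h$ gives
$$\sum_{i\notin B\cup T_j}u_i^2\,\mathbf 1\{|u_i|>24\}\le Cr\ell^2/\rho.\tag{9}$$

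**Step 4: the truncated matrix is nearly low rank.** Let $\Gamma_j$ be $u$ with its entries in $B$ set to zero. Columns with the same round and the same $n_j$ lie in a common space of dimension at most $9r$. Hence $\operatorname{rank}\Gamma\le r'$.

Put $F=\Xi-\Gamma-W$ and $W^>_{ij}=|W_{ij}|\mathbf 1\{|W_{ij}|>1\}$. The hypothesis on $W$ implies $\|W_j^>\|_2^2\le r$. By (6) and (8),
$$|F_{ij}|\le W_{ij}^>+\begin{cases}26,&i\in B,\\ 26+17\sqrt r,&i\in T_j\setminus B,\\ |u_i|\,\mathbf 1\{|u_i|>24\},&\text{otherwise.}\end{cases}$$
Now use (7), (9) and $a/\rho=8s$. Summing over columns and rounds gives $\|F\|_F^2\le Crs\ell^3$.

Expanding the inequality $\|\Xi-\hat\Gamma\|_F^2\le\|\Xi-\Gamma\|_F^2$ yields
$$\|\hat\Gamma-\Gamma\|_F\le2\sqrt{2r'}\,\|W\|_{\rm op}+2\|F\|_F.$$
Since $\hat Y-L-S=\hat\Gamma-\Gamma-F$, the lemma follows. ∎

### B.4 Proof of Lemma 1(iii)

Let $X',X$ be the two count matrices and put $\bar r=8r\ell$.

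**Column weights.** For each column, choose $\theta_j\ge0$ to minimize
$$\frac{\theta}{2m\bar r}+\frac1{2s}\#\{i:X'_{ij}>\theta+2\ell\}.$$
This only requires sorting. By Lemma 5 and (F1), the choices $\theta=2mw_j$ have total objective at most two. Hence $\sum_j\theta_j\le4m\bar r$. By (F1) again, the set
$$E=\{(i,j):M_{ij}>2\theta_j+6\ell\}$$
has at most $4s$ elements. Define
$$v_j=\frac mq+\frac{\theta_j}{\bar r}+\frac1p\sum_iX'_{ij}.$$
Apply (F1) to the column sums and to the total sum of $X'$. Since $m\ge\ell$, we obtain
$$\sum_jv_j\le9m,\qquad\sum_j\frac{M_{ij}}{v_j}\le q,\qquad\sum_i\frac{M_{ij}}{v_j}\le2p+2q.\tag{10}$$

**Noise bounds.** Condition on $X'$ and put
$$Y_{ij}=\frac{X_{ij}}{\sqrt{v_j}},\qquad W_{ij}=\frac{X_{ij}-M_{ij}}{\sqrt{v_j}}\,\mathbf 1\{(i,j)\notin E\}.$$
Then $Y-W$ is a matrix of rank at most $r$ plus a $5s$-sparse matrix. The entries of $W$ are independent and centered. By (F1), with high probability they are all bounded by $\gamma$, where $\gamma^2=C\ell^2(r+q/m)$.

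Setting entries above $\gamma$ in magnitude to zero shifts each mean by at most $\gamma/p$. We may therefore use concentration for bounded variables, at a cost of $\gamma$ in operator norm.

The matrix Bernstein inequality (Tropp, 2012) bounds the operator norm by $C(\sqrt{V\ell}+\gamma\ell)$, where $V$ is the largest row or column sum of variances. By (10), $\|W\|_{\rm op}^2=\tilde O(p)$.

Next, apply Hoeffding's inequality over $1/4$-nets of the $r$-sparse unit vectors. Each net has size at most $(9p)^r$. This verifies the submatrix hypothesis of Lemma 6 with $\sigma=C\gamma\sqrt\ell$.

**The estimate.** Apply Lemma 6, multiply column $j$ by $\sqrt{v_j}$, and clip. The entries outside $E$ contribute
$$\tilde O\big(rp+rs(r+q/m)\big)$$
to $\sum_i\chi_i$. By (3), the entries in $E$ contribute $\tilde O(s(1+q/m))$. Together with (10), this proves (1). ∎

## C Lower Bounds

### C.1 A hidden-row construction

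Take the largest complete binary tree with at most $q/4$ leaves. Episodes start at its root. At an internal node, two actions lead to the children and all other actions lead to an absorbing sink. Call the leaf–action pairs *arms*. Their number $n$ lies in $[p/8,p/4]$.

Add $k\le q/4$ *outcome* states and one *neutral* state. These states, and all unused states, lead to the sink. An episode pulls at most one arm, and $H\ge\log_2q$ leaves time to collect a reward afterward.

Fix $\mu>0$. An arm with *intensities* $\Lambda_1,\dots,\Lambda_k$ moves to outcome $j$ with probability $\Lambda_j/(2k\mu)$. Otherwise it moves to the neutral state. The *base kernel* has all intensities equal to $\mu$. It is a matrix of rank at most two plus at most $q/2-2$ tree edges.

Put $\beta=64\varepsilon\le1/2$. Let $\nu_*$ be the law of $\mu(1+\beta z)$ for a uniform sign $z$. Consider intensity laws
$$\nu_0=(1-\alpha)\nu_\circ+\alpha\eta_0,\qquad\nu_1=(1-\alpha)\nu_*+\alpha\eta_1.$$
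Here $\nu_\circ$ is either the point mass $\delta_\mu$ or $\nu_*$, and $\eta_0,\eta_1$ are probability laws on $[0,1]$. Call an intensity drawn from $\eta_0$ or $\eta_1$ a *spike*.

In the *null world*, all intensities are independent draws from $\nu_0$. In *world $a$*, arm $a$ uses $\nu_1$ instead. If an arm has $\sum_j\Lambda_j>2k\mu$, replace it by its base row. The proof shows that this is rare.

**Lemma 7.** Let $c>0$ be a sufficiently small absolute constant, and let $C$ be sufficiently large. Assume:

1. $\mu\beta^2\le c$, $\alpha\le c\mu\beta$, $k\mu\ge1/c$ and $n\ge1/c$.
2. The laws $\nu_0,\nu_1$ have equal means. The $k$-fold products of their Poisson mixtures are within total variation distance $c$.
3. If $\nu_\circ=\nu_*$, then $k\ge C\log n$. If $\alpha>0$, then $\mu\le1/2$ and $k\alpha\ge C\log n$.

Then, with probability $1-O(c)$, every arm has at most $2k\alpha$ spikes. For every learner using at most $cnk\mu$ episodes, there is a world $a$ in which it succeeds with probability $O(\sqrt c)$.

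*Proof.* The bound on spikes is a Chernoff bound. On that event, the spikes of any arm satisfy $\sum|\Lambda_j-\mu|\le2ck\mu\beta$, and no arm is replaced.

**A reward independent of the counts.** In world $a$, consider the first $\mathrm{Poi}(2k\mu)$ draws of arm $a$, whether or not the learner requests them. Their outcome counts are $X_j\sim\mathrm{Poi}(\Lambda_j)$. Let $z_j$ be the sign used in $\Lambda_j$, or an unused uniform sign if $\Lambda_j$ is a spike.

For each $j$, conditionally on $X_j$, maximally couple $z_j$ with a uniform sign $z'_j$. The vector $z'$ is uniform and independent of $(X_1,\dots,X_k)$. By (F3),
$$\Pr(z_j'\ne z_j)\le\tfrac12\,\mathrm{TV}\big(\mathrm{Poi}(\mu(1+\beta)),\mathrm{Poi}(\mu(1-\beta))\big)\le\sqrt c.$$

Give reward $(1+z'_j)/2$ at outcome $j$, reward $1/2$ at the neutral state, and zero elsewhere. The value of an arm minus the value of a base arm is
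$$\frac1{4k\mu}\sum_j(\Lambda_j-\mu)z'_j.$$
With probability $1-O(\sqrt c)$, at most $k/16$ coordinates of arm $a$ are spikes or have $z'_j\ne z_j$. The sum is then at least $\frac34k\mu\beta$ for arm $a$. By Hoeffding's inequality and the bound on spikes, it is at most $\frac12k\mu\beta$ for all other arms, with probability $1-O(c)$.

Arm $a$ is thus better than every alternative by at least $\beta/16=4\varepsilon$. A successful learner must return, for this reward, a policy that selects $a$ with probability greater than $1/2$.

**Indistinguishability.** Given the intensities, the neutral count is $\mathrm{Poi}(2k\mu-\sum_j\Lambda_j)$. Under either prior, this parameter has the same mean, which is at least $k\mu/2$. Its variance is at most $k(\mu^2\beta^2+\alpha)\le2ck\mu$. By (F3), replacing the parameter by its mean costs $O(\sqrt c)$ in total variation.

Combine this with condition 2. The joint law of all counts of arm $a$ and $z'$ is within $O(\sqrt c)$ of its law in the null world, where we take $z'$ uniform and independent of everything else.

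Given the counts, the draws are in uniformly random order. There are at least $k\mu$ of them with probability $1-O(c)$. So the same comparison holds for the first $\lfloor k\mu\rfloor$ draws together with $z'$.

**Conclusion.** Let $\mathcal E_a$ be the event that the learner pulls arm $a$ at most $k\mu$ times and that its policy for $z'$ selects $a$ with probability at most $1/2$. In the null world,
$$\frac1n\sum_a\Pr(\mathcal E_a)\ge1-c-\frac1n.$$
The event $\mathcal E_a$ depends on arm $a$ only through its first $\lfloor k\mu\rfloor$ draws. For some $a$, it therefore has probability $1-O(\sqrt c)$ in world $a$. On this event and the value-gap event above, the learner fails. ∎

### C.2 Proof of Theorem 2

We apply Lemma 7 three times. Each time, the kernel is $(r,s)$-composite with probability $1-O(c)$. An $(\varepsilon,1/2)$-correct learner therefore needs $\Omega(nk\mu)$ episodes. The conditions $n\ge1/c$ and $k\mu\ge1/c$ hold for suitable $q_0$ and $\varepsilon_0$.

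**(a) Testing.** Take $k=\lfloor q/4\rfloor$, $\alpha=0$, $\nu_0=\delta_\mu$ and $\mu\beta^2=c/\sqrt k$. The chi-square divergence between the product laws is
$$\cosh(\mu\beta^2)^k-1\le\exp(c^2/2)-1,$$
so condition 2 holds. Only $k+1$ entries differ from the base kernel. The resulting bound is $\Omega(p\sqrt q/\varepsilon^2)$.

**(b) Estimation.** Take $\alpha=0$, $\nu_0=\nu_1=\nu_*$ and $\mu\beta^2=c$. For $k\ge C\log n$, the bound is $\Omega(pk/\varepsilon^2)$. We use two values of $k$.

- With $k=\min\{r-2,\lfloor q/4\rfloor\}$, the kernel without its tree edges has at most $r$ nonzero columns. This gives $rp/\varepsilon^2$.
- With $k=\min\{\lfloor s/(2n)\rfloor-1,\lfloor q/4\rfloor\}$, at most $s/2$ entries differ from the base kernel. This gives $s/\varepsilon^2$.

If either value of $k$ is below $C\log n$, the corresponding term follows from (a) up to a logarithm.

**(c) Concealment.** Put
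$$k=\lfloor q/4\rfloor,\qquad t=\frac{s}{16n},\qquad J=\lceil C\log p\rceil,\qquad\mu=\frac{\sqrt{t/k}}{\beta J^2}.$$
If $t<2C\log n$, the term $\sqrt{pqs}/\varepsilon$ follows from (a) up to logarithms. If $\mu>cJ^{-4}$, then $\sqrt{kt}/\varepsilon=\tilde O(t/\varepsilon^2)$, and the term follows from (b). Assume that neither case holds.

Markov's polynomial inequality states that $\|\varphi'\|_\infty\le2J^2\|\varphi\|_\infty$ on $[0,1]$ when $\deg\varphi\le J$. Applying it twice gives
$$\Big|\int\varphi\,d\nu_*-\varphi(\mu)\Big|\le\tfrac12\mu^2\beta^2\|\varphi''\|_\infty\le2\omega\|\varphi\|_\infty,\qquad\omega=\mu^2\beta^2J^4=\frac tk.$$
By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure on $[0,1]$ of total variation at most $2\omega$. Its total mass is zero. After adding the same point mass to its positive and negative parts, we can write it as $\omega(\eta_0-\eta_1)$ for probability laws $\eta_0,\eta_1$.

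Take $\nu_\circ=\delta_\mu$ and $\alpha=\omega/(1+\omega)$. Then $\nu_0$ and $\nu_1$ have the same first $J$ moments. Expanding $\exp(-\Lambda)\Lambda^x/x!$ in powers of $\Lambda$ bounds the distance between their Poisson mixtures by
$$\sum_{j>J}\frac{2^j}{j!}\le\frac ck.$$
This gives condition 2. Conditions 1 and 3 follow from $\mu\le cJ^{-4}$ and $t/2\le k\alpha\le t$.

Each arm other than $a$ differs from its base row in at most $2t+1\le4t$ entries. The total sparsity is therefore at most
$$(q/2-2)+(k+1)+s/4\le s.$$
The resulting bound is $\Omega(nk\mu)=\tilde\Omega(\sqrt{pqs}/\varepsilon)$. Taking the largest of these bounds proves the theorem. ∎

### C.3 Proof of the lower bound in Theorem 3

Let the source be the base kernel, so that the tree edges no longer count toward the sparsity.

Use (a) with $\min\{e-1,\lfloor q/4\rfloor\}$ outcome states. At most $e$ entries change, and the bound is
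$$\Omega\big(p\sqrt{\min\{e,q\}}/\varepsilon^2\big).$$
For $e\le q$, this dominates the other two terms. For $e>q$, use the second choice in (b), and use (c), both with $s=e$. Each changes at most $e$ entries of the base kernel. They give $\tilde\Omega(e/\varepsilon^2)$ and $\tilde\Omega(\sqrt{pqe}/\varepsilon)$, respectively. ∎
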